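# Cross-Cluster Weighted Forests Collapse to Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction methods for heterogeneous data often fit one model per cluster and then combine the fits. The Cross-Cluster Weighted Forest (CCWF) of Ramchandran, Mukherjee and Parmigiani combines Random Forests in this way, using non-negative weights that do not depend on the test point. We ask what this estimator converges to, and we answer for Breiman's forests with weights learned in-sample. For a growing lattice of clusters and a smooth, strictly monotone regression function, CCWF converges to the best *additive* approximation of that function. No non-negative weights recover the interactions, although a single forest on the merged data is consistent. In the noiseless model the collapse occurs when clusters contain many more than $\log n$ points. This order is sharp: with at most $\frac15\log n$ points per cluster on average, the same estimator with the same tuning rule is consistent. We also prove inconsistency when exact k-means is applied to uniform data.

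## 1 Introduction

Data pooled across studies, batches or sub-populations often fall into clusters. One response is to train a learner on each part and combine the learners by stacking (Wolpert, 1992; Breiman, 1996; Patil and Parmigiani, 2018). Ramchandran, Mukherjee and Parmigiani (2021), henceforth RMP, do this with k-means clusters and Random Forests (Breiman, 2001). They report large gains over one forest trained on all the data.

Their construction has an unusual feature. Each forest sees a small region of covariate space, but it receives the same weight everywhere. At a given test point, nearly all the forests are extrapolating. The existing analyses (RMP, Section 3; Ramchandran and Mukherjee, 2021) remove this feature. They study centered forests that predict zero outside their own cluster, so there are no weights to learn.

We ask which functions constant weights can assemble from local forests. An accurate forest on a small cube, seen from outside the cube, looks like a sum of one-dimensional steps. With cubes of side $h$, its main effects have size $h$ and its interactions have size $o(h)$. When the regression function is monotone, non-negative weights cannot cancel the main effects. Weights that fit the main effects therefore lose the interactions. We prove this, identify the limit, and find the order of the cluster size at which it stops being true.

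Related theory compares merging with ensembling for linear learners (Guan et al., 2019) and treats non-negative stacking of nested regressions (Chen et al., 2023). Input-dependent weights are an established way to combine local experts (Jacobs et al., 1991; Birbil et al., 2021; Wakayama and Sugasawa, 2024). We know of no earlier limit theorem for local forests under constant weights. The failure described here is a bias created by stacking. It differs from the variance-driven inconsistency of deep forests found by Chetverikov et al. (2026).

Several tools are borrowed. Comparing empirical and population splits at bounded depth follows Scornet et al. (2015), and the link between signal strength and balanced splits follows Klusowski (2019). The regularity of k-means cells is an empirical version of a result of Gruber (2004). Summing local differences to obtain main effects is the idea behind accumulated local effects (Apley and Zhu, 2020). Our small-cluster argument uses random features (Rahimi and Recht, 2008) and orthant indicators, as in Benkeser and van der Laan (2016).

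Section 2 recalls the algorithm and Section 3 states the results. Section 4 compares them with the published simulations. Proofs are in the Appendix.

## 2 Algorithm Overview

**Algorithm 1 (CCWF).**

1. Divide the training data into $k$ clusters using the covariates.
2. Train a forest $\hat Y_b$ on each cluster $b$.
3. Choose $\hat\mu\in\mathbb R$ and $\hat w\ge0$ to minimize
$$\sum_{i=1}^n\Big(Y_i-\mu-\sum_b w_b\hat Y_b(\mathbf x_i)\Big)^2+\lambda\|w\|_2^2 .$$
4. Return $\hat Y_{\rm CCWF}=\hat\mu+\sum_b\hat w_b\hat Y_b$.

RMP display step 3 without an intercept and fit it with `glmnet`, which includes one by default. Our lower bounds hold with or without it.

Every threshold of a tree lies inside the range of its training data. Hence, if $\Pi_b$ is the coordinatewise projection onto a box containing cluster $b$,
$$\hat Y_b(x)=\hat Y_b(\Pi_bx)\quad\text{for all }x. \tag{1}$$

## 3 Theory

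### 3.1 Notation

The dimension $S\ge2$ is fixed. The covariates $\mathbf x_i$ are i.i.d. with law $P$ on $[0,1]^S$. The outcomes are $Y_i=f(\mathbf x_i)+\sigma\xi_i$, with independent standard Gaussian $\xi_i$ and $\sigma\ge0$. We write $\|\cdot\|$ and $\operatorname{sd}$ for the $L^2$ norm and standard deviation under $P$. The number of clusters $k$ may depend on $n$, and $h=k^{-1/S}$. "With high probability" (w.h.p.) means with probability tending to one.

We use two designs.

* **Lattice design.** Here $k=m^S$, so $h=1/m$. Fix $\rho\in(0,1]$, and let $I_i$ be the closed interval of length $\rho h$ centered at $(i-\frac12)h$. The clusters are the cubes $C_b=\prod_jI_{b_j}$, for $b\in\{1,\dots,m\}^S$, with centers $z_b$. The law $P$ is uniform on their union, $\Pi_b$ is the projection onto $C_b$, and step 1 returns these clusters.
* **Uniform design.** Here $P$ is uniform on $[0,1]^S$ and $k$ is any integer. Step 1 returns a global minimizer of the k-means objective, with Voronoi cells $C_b\subset[0,1]^S$.

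We refer to the following conditions.

* **(M)** $f\in C^1([0,1]^S)$, and no partial derivative $\partial_jf$ vanishes anywhere.
* **(L)** $n/(k\log n)\to\infty$, and the minimum leaf size $r$ satisfies $r=o(n/k)$ and $\sigma\log n=o(h\sqrt r)$.

Condition (M) covers logistic and log-linear means with nonzero coefficients. If $\sigma=0$, as in the theory of RMP, then (L) allows fully grown trees ($r=1$). Under (L), exact k-means recovers the lattice clusters w.h.p. whenever $\rho\le1/(10\sqrt S)$ (Lemma A.1).

Let $f_j(x_j)$ be the integral of $f$ over all coordinates but the $j$th. The additive part of $f$ (Hoeffding, 1948) and the size of its interactions are
$$f_{\rm add}(x)=\sum_jf_j(x_j)-(S-1)\int f,\qquad \tau(f)=\Big(\int(f-f_{\rm add})^2\Big)^{1/2}.$$

#### 3.1.1 Modeling Approaches

All forests are Breiman's. Each tree is grown on a bootstrap sample. At each node it draws `mtry` coordinates uniformly, for any fixed value of `mtry` between $1$ and $S$.

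A split is *admissible* if each child keeps at least $r$ resampled points. Among admissible splits on the drawn coordinates, the tree maximizes the CART criterion
$$\hat\Delta=\hat p(1-\hat p)\hat d^{\,2},$$
where $\hat p$ is the fraction sent left and $\hat d$ is the difference of the child means. Ties are broken uniformly at random, and thresholds lie midway between neighboring values. A node with no such split is a leaf and predicts its mean outcome.

The forest is the expectation over this randomization. An empty cluster predicts zero.

The *Merged* predictor $\hat Y_M$ is one forest on all the data. The *routed* predictor $\hat Y_E$ equals $\hat Y_b$ on $C_b$. The set of all non-negative stacks is
$$\mathcal G_n=\Big\{\mu+\sum_bw_b\hat Y_b:\ \mu\in\mathbb R,\ w\ge0\Big\}.$$
A lower bound over $\mathcal G_n$ covers every penalty and every way of choosing the weights, including cross-validation and an oracle that knows $f$.

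### 3.2 Asymptotic Analysis

Lemma A.3 shows that each forest is uniformly accurate on its own cluster. Our main result describes what stacking does to these forests.

**Theorem 3.1.** *In the lattice design, assume (M), (L) and $k\to\infty$. All limits below are in probability.*

1. *There is a sequence $\epsilon_n\to0$ such that, w.h.p., every $G\in\mathcal G_n$ satisfies $\|G-g\|\le\epsilon_n\operatorname{sd}(g)$ for some additive function $g$. Moreover,*
$$\inf_{G\in\mathcal G_n}\|G-f\|\to\tau(f).$$
2. *For any penalty $0\le\lambda=o_P(nm^{S-2})$, possibly data-dependent,*
$$\|\hat Y_{\rm CCWF}-f_{\rm add}\|\to0 .$$
3. *Any stack with $\sum_bw_b=o_P(k^{1/S})$ has standard deviation tending to zero. The weights in part 2 satisfy $\sum_b\hat w_b\ge ck^{1/S}$ w.h.p., for some $c>0$.*
4. *$\|\hat Y_M-f\|\to0$ and $\|\hat Y_E-f\|\to0$.*

For every non-additive $f$ satisfying (M), the ratio $\|\hat Y_{\rm CCWF}-f\|/\|\hat Y_M-f\|$ therefore tends to infinity. The routed predictor is consistent, so in this design it is not a faithful model of CCWF.

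The mechanism is visible for $f=(1+x_1)(1+x_2)$ with $S=2$ and $\rho=1$. Suppose each forest is perfect, so that $\hat Y_b=f\circ\Pi_b$. For $x_1\in I_i$, the slope of the stack in $x_1$ is
$$\sum_lw_{(i,l)}(1+\pi_lx_2),$$
where $\pi_l$ projects onto $I_l$. As $x_2$ runs from $0$ to $1$, this slope grows by a factor of at most $1+h$. The true slope doubles.

Condition (L) asks for many more than $\log n$ points per cluster. The next result shows that this order cannot be lowered.

**Theorem 3.2.** *In the lattice design, assume (M), $\sigma=0$, $r=1$ and $1\le n/k\le\frac15\log n$. If $\lambda=n^{3/4}m^{S-2}$, then $\|\hat Y_{\rm CCWF}-f\|\to0$ in probability.*

This penalty is also allowed in Theorem 3.1. One procedure thus converges to $f$ with small clusters and to $f_{\rm add}$ with large ones. Below the threshold, rare clusters contain only a few points, lying near a level set of $f$. Their forests are poor local estimates, but they supply interaction features of both signs.

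The failure of consistency does not require cubical clusters.

**Theorem 3.3.** *There are $\delta,\Lambda>0$, depending only on $S$, with the following property. In the uniform design, assume (L) and $k\to\infty$. Let $f\in C^2([0,1]^S)$ satisfy*
$$\sup_x|\nabla f(x)-(1,0,\dots,0)|\le\delta,\qquad \int_{1/4<x_1<3/4}|\partial_1\partial_2f|>\Lambda .$$
*Then there is $\epsilon>0$ such that $\inf_{G\in\mathcal G_n}\|G-f\|\ge\epsilon$ w.h.p.*

An example, for large fixed $\omega$, is
$$f(x)=x_1+\frac{\delta}{4S}\Big(2\sum_jx_j+\frac{\sin\omega x_1\,\sin\omega x_2}{\omega}\Big).$$
It satisfies (M), so the Merged forest is consistent by Lemma A.3.

Keeping the lattice fixed does not restore consistency either.

**Proposition 3.4.** *In the lattice design with fixed $m\ge2$, assume (M) and (L). If $f$ is real-analytic and not additive, there is $\epsilon>0$ such that $\inf_{G\in\mathcal G_n}\|G-f\|\ge\epsilon$ w.h.p.*

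The sign constraint matters. Remark A.4 shows that signed weights can approximate product functions such as $e^{\beta\cdot x}$.

## 4 Relation to the Published Simulations

We have run no new experiments. The main experiments of RMP use $20$ covariates and moderate $k$, outside our asymptotic regime, so the following comparisons are only qualitative.

In their Table 1, simple averaging is 12% worse than the Merged forest at $k=2$ and 89% worse at $k=80$, while stacking improves with $k$. Part 3 of Theorem 3.1 suggests a reason. Every convex combination of local forests flattens to a constant, and stacking compensates by using weights whose sum diverges.

Their linear, quadratic and sinusoidal outcome models are additive, so they cannot reveal a loss of interactions. Their thresholded outcome is not smooth and is outside our results. The diagonal design of their theory also hides the loss for large $k$. There one coordinate identifies the cluster, so every continuous function is nearly additive on the support.

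## 5 Conclusions

On a fine lattice of well-populated clusters, CCWF estimates the additive part of a monotone regression function. In the noiseless model, its limit changes from $f$ to $f_{\rm add}$ as the cluster size passes the order $\log n$. When interactions matter, these results favor routing each test point to its own cluster or keeping the Merged forest as a candidate.

Some questions remain open. First, the exact limit is identified only for the lattice design. For k-means on uniform data we prove a lower bound. Second, Theorem 3.2 uses the true clusters, gives no useful finite-sample rate, and does not cover larger constant multiples of $\log n$. Third, we do not treat growing dimension or quantify the gains of CCWF when $f$ is additive.

## A Proofs for Theoretical Analysis

Positive constants $c,C$ may change from line to line and never depend on $n$ or $b$. Boxes are axis-parallel. We write $P_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical measure, norm and inner product. Under (M), we reflect coordinates so that $0<\underline\beta\le\partial_jf\le\bar\beta$ for all $j$.

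### A.1 Clusters and Bootstrap Samples

**Lemma A.1.** *Suppose $n/(k\log n)\to\infty$. The following hold w.h.p.*

1. *In either design, $|P_n(K)-P(K)|=o(1/k)$ uniformly over convex sets $K$ of diameter at most any fixed multiple of $h$.*
2. *In the lattice design with $\rho\le1/(10\sqrt S)$, exact k-means returns the true clusters.*
3. *In the uniform design, every $C_b$ contains a ball of radius $\kappa h$ and has diameter at most $h/\kappa$, where $\kappa>0$ depends only on $S$.*

*Proof.* (1) Cut the support into congruent cubes with side of order $h/q$. If $q\to\infty$ slowly enough, Chernoff's inequality and a union bound give $P_n=(1+o(1))P$ on all these cubes. Each has mass $O(q^{-S}/k)$, and the boundary of $K$ meets $O(q^{S-1})$ of them.

(2) Let $d\le h/10$ be the cluster diameter. By (1), each cluster has $N_b\in[n/2k,\,2n/k]$ points. Its cost under the true partition is at most $N_bd^2$.

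Assign each k-means center to the nearest $z_b$. Points of $C_b$ are at distance at least $4d$ from all centers not assigned to $b$. A cluster with no center therefore has excess cost at least $15N_bd^2$. In a cluster with one center, either all points use that center and the excess is non-negative, or all points are at least $3d$ from every center and the excess is positive. A cluster with several centers saves at most $N_bd^2$.

If $e$ clusters have no center, at most $e$ have several. The total excess is then at least $e(15/2-2)d^2n/k$. Optimality forces $e=0$ and the true partition.

(3) Let $x_0$ be a point of $[0,1]^S$ farthest from the centers, at distance $R$. Comparing volumes gives $R\ge ch$. By the cube counts in (1), balls of radius $R/4$ or $R$ centered in $[0,1]^S$ have empirical mass between $cR^S$ and $CR^S$.

Take two centers $z,z'$. Since $z$ is the mean of its cluster, reassigning that cluster to $z'$ raises the average cost by at most $CR^S|z-z'|^2$. Now move $z$ to $x_0$ and give it all points within $R/4$ of $x_0$. This saves at least $cR^{S+2}$. Optimality gives $|z-z'|\ge cR$, and packing then gives $R\le Ch$. Each cell lies within distance $R$ of its center and contains the part of the unit cube within distance $cR/2$ of it. ∎

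Given $\eta_n\to0$, call a bootstrap sample from cluster $b$, and any tree grown on it, *regular* if:

* **(R1)** for every box $A$, the fraction of resampled points in $A$ is within $\eta_n$ of $P(A\mid C_b)$;
* **(R2)** in every box with at least $r$ resampled points, the average of $\sigma\xi_i$ is at most $\eta_nh$ in absolute value.

**Lemma A.2.** *Under (L), in either design, $\eta_n$ can be chosen so that w.h.p., for every $b$, the probability of an irregular sample given the data is at most $1/n$.*

*Proof.* Condition on covariates satisfying Lemma A.1, which gives (R1) for the original points. A cluster has $N\ge cn/k$ points, and boxes select at most $(N+1)^{2S}$ subsets of them. By Hoeffding's inequality, (R1) fails with probability $O(n^{-3})$ if $\eta_n\to0$ slowly enough.

All bootstrap multiplicities are at most $\log n$, except with probability at most $n/\lceil\log n\rceil!=O(n^{-3})$. Given such multiplicities, each average in (R2) is Gaussian with variance at most $\sigma^2\log n/r$. All of these averages are at most $C\sigma\log n/\sqrt r=o(h)$ in absolute value, except with probability $O(n^{-3})$. Markov's inequality and a union bound over $k\le n$ clusters finish the proof. ∎

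W.h.p. $\max_i|Y_i|\le\log n$, and $h\ge n^{-1/2}$. Discarding irregular trees therefore changes each forest by $o(h)$, uniformly.

We record one consequence of regularity. Center the covariates and outcomes of a cluster and divide them by $h$. Identify each node with its intersection with $C_b$, and let $\Delta=p(1-p)d^2$ be the population criterion. On nodes whose conditional mass is bounded below,
$$\hat\Delta=\Delta+o(1)\quad\text{uniformly over admissible splits}, \tag{2}$$
and splits with $p(1-p)$ bounded below are admissible for large $n$.

To see this, subdivide into small boxes. Then (R1) gives convergence of integrals of bounded Lipschitz functions, uniformly over boxes. With (R2), this proves (2) when $p(1-p)\ge t$, for any fixed $t>0$. For the other admissible splits, $d$ and $\hat d$ are bounded, so both criteria are $O(t)+o(1)$. Admissibility follows from (R1) and $r=o(n/k)$.

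### A.2 Accuracy of the Component Forests

**Lemma A.3.** *Assume (M) and (L). In the lattice design,*
$$\max_b\sup_x|\hat Y_b(x)-f(\Pi_bx)|=o_P(h).$$
*In either design, if $k\to\infty$, then $\sup_{x\in[0,1]^S}|\hat Y_M(x)-f(x)|=o_P(1)$.*

*Proof.* By (1), it suffices to treat $x\in C_b$. Rescale covariates and outcomes by the same factor so that $C_b$ is a unit cube. Fix a regular bootstrap sample and a depth $D$, and put $\gamma=\underline\beta^2/(8\bar\beta^2)$.

Suppose a box is split along a side of length $a_j$. Couple uniform points of the two children so that their other coordinates agree. Their $j$th coordinates are ordered and differ by $a_j/2$ on average. Hence
$$\underline\beta a_j/2\le d\le\bar\beta a_j/2 .$$

Consider a node with all sides at least $\gamma^D$, and let $a$ be its longest drawn side. Halving that side gives $\Delta\ge\underline\beta^2a^2/16$. By (2), for large $n$ the node is split, and the chosen split has $\Delta\ge\underline\beta^2a^2/32$. Thus
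$$p(1-p)(a_j/a)^2\ge\gamma .$$
Since $a_j\le a$, each child keeps at least a fraction $\gamma$ of the split side and loses a length of at least $\gamma a$. By induction, this applies to every node of depth less than $D$.

Let $\Phi_l$ be the sum of the sides of the depth-$l$ node containing $x$. Its longest side is drawn with probability at least $1/S$, and then $\Phi_{l+1}\le(1-\gamma/S)\Phi_l$. Therefore $\mathbb E\Phi_D\le S(1-\gamma/S^2)^D$.

The leaf containing $x$ lies in the depth-$D$ node. By (R2), the tree's error at $x$ is at most $\bar\beta\Phi_D+o(1)$. Average over trees, let $n\to\infty$, and then let $D\to\infty$. The bounds are uniform in $x$ and $b$.

For the Merged forest, $P$ differs from Lebesgue measure by $O(h)$ on boxes, and $P_n-P\to0$ uniformly on boxes. The proof of Lemma A.2 gives (R1) and (R2) for the whole unit cube, with Lebesgue measure and with $1$ in place of $h$. The same argument then applies. ∎

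### A.3 Proof of Theorem 3.1

The proof has four steps: (i) expand each forest, (ii) bound the non-additive part of every stack, (iii) construct a stack close to $f_{\rm add}$, and (iv) analyze the fitted weights.

**(i) Expansion.** Let $u_i$ be the uniform distribution function on $I_i$. Put $\ell_i=u_i$ for $i>m/2$ and $\ell_i=u_i-1$ for $i\le m/2$. Let $e_i=\mathbf 1\{\ell_i\ne0\}$.

Let $v_b$ be the corner of $C_b$ at which all the $\ell_{b_j}$ vanish, so that $(\Pi_bx-v_b)_j=\rho h\,\ell_{b_j}(x_j)$. By Lemma A.3 and uniform continuity of $\nabla f$, there is $\epsilon=\epsilon_n\to0$ such that w.h.p., for all $b$,
$$\hat Y_b(x)=\hat Y_b(v_b)+\rho h\sum_j\partial_jf(z_b)\,\ell_{b_j}(x_j)+R_b(x),\qquad |R_b|\le\epsilon h .$$
By (1), $R_b(x)=0$ when $\Pi_bx=v_b$. So we also have
$$|R_b(x)|\le\epsilon h\sum_je_{b_j}(x_j). \tag{3}$$
This localization is needed because clusters near the boundary can carry large weights.

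**(ii) Every stack is nearly additive.** Write $G\in\mathcal G_n$ as $g+R$, where $R=\sum_bw_bR_b$ and
$$g=\text{const}+\sum_jg_j(x_j),\qquad g_j=\sum_i\alpha_{ji}\ell_i,\qquad \alpha_{ji}=\rho h\sum_{b:\,b_j=i}w_b\,\partial_jf(z_b).$$
Since $w\ge0$, we have $\alpha_{ji}\ge\rho\underline\beta h\sum_{b:\,b_j=i}w_b$. Then (3) gives
$$|R(x)|\le C\epsilon\sum_jV_j(x_j),\qquad V_j=\sum_i\alpha_{ji}e_i .$$

On the interior of each $I_l$, the function $g_j$ is affine and of one sign, and $V_j$ is the constant $\max_{I_l}|g_j|$. Hence $\|V_j\|^2\le3\|g_j\|^2$.

Each of the events $g_j\le0$ and $g_j\ge0$ has probability at least $1/3$. Hence $(\mathbb Eg_j)^2\le3\operatorname{Var}g_j$, and $\|g_j\|^2\le4\operatorname{Var}g_j$. The coordinates are independent under $P$, so $\operatorname{Var}g=\sum_j\operatorname{Var}g_j$.

Finally, Lemma A.1 gives $P_n(x_j\in I_l)\le2/m$, so $\|V_j\|_n^2\le2\|V_j\|^2$. We conclude that w.h.p., simultaneously for all $G\in\mathcal G_n$,
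$$\|G-g\|+\|G-g\|_n\le C\epsilon\operatorname{sd}(g). \tag{4}$$

**(iii) Equal weights attain $f_{\rm add}$.** Take $w_b^*=m^{1-S}/\rho$. By Riemann summation, $\alpha_{ji}=h\{f_j'((i-\frac12)h)+o(1)\}$ uniformly in $i$. Also $|R|\le\epsilon/\rho$. With a suitable intercept, both this stack $G^*$ and its additive part $g^*$ converge uniformly to $f_{\rm add}$.

Define $U(x)=\big(h\sum_iu_i(x_j)\big)_{j\le S}$. Under $P$, it is uniform on $[0,1]^S$, and $|U_j-x_j|\le h$. Each $x_j$ is almost surely a function of $U_j$. Thus $(f-f_{\rm add})\circ U$ has norm $\tau(f)$ and is orthogonal to every additive function.

It follows that $\|G^*-f\|\to\tau(f)$, and that $\|g-f\|\ge\tau(f)-Ch$ for every additive $g$. By (4) and $\operatorname{sd}(g)\le\|g-f\|+C$,
$$\|G-f\|\ge(1-C\epsilon)\|g-f\|-C\epsilon\ge\tau(f)-o(1)$$
uniformly over $\mathcal G_n$. This proves part 1.

**(iv) The fitted weights.** Let $\mathcal H$ be the span of $1$ and the functions $\ell_i(x_j)$. Let $(\phi_l)$ be an orthonormal basis of $\mathcal H$, which has at most $Sm+1$ elements.

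A function of $x_j$ that is affine on each $I_i$ has squared supremum on the support at most $4m$ times its squared norm. Since the coordinates are independent, $\sum_l\phi_l^2\le Cm$ on the support. The empirical Gram matrix therefore has expected squared Frobenius distance at most $Cm^2/n\le Ck/n\to0$ from the identity.

Put $Z_i=\sigma\xi_i+(f-f_{\rm add})(U(\mathbf x_i))$. This variable is orthogonal to $\mathcal H$ and has bounded conditional second moment, so $\mathbb E\sum_l\langle Z,\phi_l\rangle_n^2\le Cm/n$. Uniformly over $\psi\in\mathcal H$,
$$\|Z-\psi\|_n^2\ge\|Z\|_n^2+(1-o_P(1))\|\psi\|^2-o_P(1)\|\psi\|. \tag{5}$$

We have $Y_i=g^*(\mathbf x_i)+Z_i+o(1)$ uniformly in $i$. Also $\lambda\|w^*\|_2^2/n=\lambda m^{2-S}/(\rho^2n)=o_P(1)$. Comparing the fitted stack with $G^*$ gives
$$\|Y-\hat Y_{\rm CCWF}\|_n\le\|Z\|_n+o_P(1).$$
Let $\hat g$ be the additive part of the fitted stack, and put $t=\|\hat g-g^*\|$. By (4),
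$$\|Z-(\hat g-g^*)\|_n\le\|Z\|_n+o_P(1)(1+t).$$
Squaring, and using (5) and $\|Z\|_n=O_P(1)$, gives $t^2\le o_P(1)(1+t)^2$. So $t=o_P(1)$, and (4) proves part 2.

Each forest has oscillation $O(h)$, so $\operatorname{sd}(G)\le Ch\sum_bw_b$. Under (M), $\operatorname{sd}(f_{\rm add})$ stays bounded away from zero. This proves part 3. Part 4 is Lemma A.3. ∎

### A.4 Proof of Theorem 3.2

We (i) compute the forest on a special configuration, (ii) show that its translates have dense span, (iii) find many clusters with this configuration, and (iv) control the fitted weights.

**(i) Forests on chains.** Let $v=(-1,1,\dots,1)$. Call points $p_0,\dots,p_S$ a *chain* if $v_jp_{l,j}$ is strictly increasing in $l$ for each $j$. Give them outcomes $y\in\mathbb R^{S+1}$.

On a chain, every coordinate offers the same cuts. Call $y$ *generic* if two different cuts never tie, at any possible node of any bootstrap sample. Generic vectors form a dense open set. For such $y$, a tree is a one-dimensional CART tree on the indices, with an independent uniform coordinate attached to each internal node.

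Suppose every coordinate of $x$ is outside the range of the chain. Put $s_j=1$ if $x_j$ lies beyond the $p_0$ end, and $s_j=-1$ otherwise. At each node, $x$ moves toward the lower indices with probability
$$q=\frac1{2S}\sum_j(1+s_j).$$
The forest's value $\phi_y(s)$ is thus a polynomial in $q$ of degree at most $S$.

Fix a generic $y$ close to $(1,M,\dots,M^S)$, with $M$ large. If the bootstrap sample contains all $S+1$ points, CART splits off $p_S$, then $p_{S-1}$, and so on. Indeed, among $N$ remaining points, cutting off the top $i$ has criterion asymptotically proportional to $(N-i)/i$ as $M\to\infty$. The two deepest leaves contribute $y_0q^S+y_1q^{S-1}(1-q)$. All other leaves, and all leaves from other bootstrap samples, have depth less than $S$.

The coefficient of $q^S$ is therefore a positive multiple of $y_0-y_1\ne0$. Hence the multilinear expansion of $\phi_y$ has a nonzero coefficient on $s_1\cdots s_S$. Also $\phi_{-y}=-\phi_y$, and by genericity the map $y'\mapsto\phi_{y'}$ is continuous at $\pm y$.

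**(ii) Density.** For $z\in(0,1)^S$, let $\phi^z(x)$ be $\phi_y$ evaluated at $s_j=v_j\operatorname{sign}(z_j-x_j)$.

Suppose $\psi\in L^2([0,1]^S)$ is orthogonal to every $\phi^z$. Take the $S$-fold mixed difference in $z$ over the corners of a box $A\subset(0,1)^S$. Only the monomial $s_1\cdots s_S$ survives, and it gives $\int_A\psi=0$. So $\psi=0$.

Given $\epsilon>0$, there is thus a finite sum $F=\sum_\nu a_\nu\phi^{z^\nu}$ with $\int(F-f)^2<\epsilon^2$. The integrand is Riemann integrable, so $\|F-f\|<\epsilon$ for large $n$.

**(iii) Many clusters are chains.** Fix one term $a\phi^z$ of $F$, let $\pm$ be the sign of $a$, and put $\beta=\nabla f(z)$. The line through the origin with direction
$$\big(-(S-1)/\beta_1,\ 1/\beta_2,\dots,1/\beta_S\big)$$
is orthogonal to $\beta$, and ordered points on it form a chain. Perturbing such points along $\beta$ gives a chain in $(-\frac12,\frac12)^S$ with $\beta\cdot p_l=\pm\theta y_l$ for some $\theta>0$.

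For small $\zeta>0$, call cluster $b$ *useful* if $|z_b-z|\le\zeta$ and it contains exactly $S+1$ observations, of the form $z_b+\rho hp_l'$ with $|p_l'-p_l|\le\zeta$. These form a chain. After subtracting $f(z_b)$ and dividing by $\rho h\theta$, their outcomes are as close to $\pm y$ as we wish, for small $\zeta$ and large $n$.

By (i), the function $(\hat Y_b-f(z_b))/(\rho h\theta)$ is then bounded. Outside the slabs $|x_j-z_j|\le2\zeta$, it is uniformly close to $\pm\phi^z$. Fixing $\zeta$ small makes it as close to $\pm\phi^z$ in $L^2(P)$ as we wish.

At least $ck$ clusters satisfy $|z_b-z|\le\zeta$. With $c_\zeta$ the volume of a ball of radius $\zeta$, each is useful with probability
$$\pi=\frac{n!}{(n-S-1)!}\Big(\frac{c_\zeta}{k}\Big)^{S+1}\Big(1-\frac1k\Big)^{n-S-1}\ge cn^{-1/5}.$$
By the corresponding multinomial formula, two given clusters are both useful with probability at most $(1+o(1))\pi^2$. Chebyshev's inequality gives at least $ckn^{-1/5}$ useful clusters w.h.p.

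Divide the weight $|a|/(\rho h\theta)$ equally among them. Do this for every term of $F$, and cancel the constants with the intercept. W.h.p. we obtain a stack $G^*\in\mathcal G_n$ with
$$\|G^*-f\|\le2\epsilon,\qquad \frac\lambda n\|w^*\|_2^2\le C\,\frac\lambda n\,\frac{m^2n^{1/5}}k=Cn^{-1/20}. \tag{6}$$

**(iv) The fitted weights.** Comparison with $w=0$ gives $\lambda\|\hat w\|_2^2\le Cn$ and $\|\hat Y_{\rm CCWF}-f\|_n\le C$. By the Cauchy–Schwarz inequality, both $\hat w$ and $w^*$ satisfy $h\sum_bw_b\le Cn^{1/8}$.

W.h.p. every cluster has at most $C\log n$ points. Each tree is then a constant plus at most $C\log n$ box indicators with coefficients $O(h)$. Both stacks are therefore linear combinations of box indicators with total absolute coefficient at most $Cn^{1/8}\log n$. This includes the constant term, because each stack has oscillation $O(n^{1/8})$ and a bounded empirical or population norm.

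A product of box indicators is a box indicator. The Vapnik–Chervonenkis bound gives
$$\sup_A\big(|(P_n-P)\mathbf 1_A|+|(P_n-P)(f\mathbf 1_A)|\big)=O_P(n^{-1/2}).$$
Expanding the square, for both stacks,
$$\big|\|G-f\|_n^2-\|G-f\|^2\big|=O_P(n^{-1/4}\log^2n).$$
Optimality and (6) now give $\|\hat Y_{\rm CCWF}-f\|^2\le4\epsilon^2+o_P(1)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 3.3

We (i) locate the first two splits, (ii) bound each forest's main effect from below, (iii) bound its interaction from above, and (iv) separate $f$ from $\mathcal G_n$. Constants here depend only on $S$. We work on the events of Lemmas A.1 and A.2, with $n$ large.

In a regular tree, the mean outcome in any box with at least $r$ resampled points equals
$$\text{const}_b+(\text{mean of }x_1\text{ in the box})+O(\delta h). \tag{7}$$
In particular, each forest has oscillation at most $Ch$.

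**(i) The first two splits.** Let $\mathcal K(\kappa)$ be the family of convex bodies that contain a ball of radius $\kappa$ and have diameter at most $1/\kappa$. For $K\in\mathcal K(\kappa)$, let $\Delta_K(j,t)$ be the population criterion for the outcome $x_1$ under the uniform law on $K$. Set it to zero for trivial splits. For other splits,
$$\Delta_K(j,t)=\frac{\operatorname{Cov}(x_1,\mathbf 1\{x_j\le t\})^2}{p(1-p)}.$$

Among subsets of $K$ of mass $p\in(0,1)$, this covariance is minimized only by a lower level set of $x_1$ and maximized only by an upper one, up to null sets. Hence
$$\max_t\Delta_K(1,t)-\max_{j\ge2,\,t}\Delta_K(j,t)>0.$$
The criterion is continuous in $(K,t)$, including at trivial splits, since it is at most $p(1-p)/\kappa^2$. By Blaschke's selection theorem, $\mathcal K(\kappa)$ is compact up to translation. The gap is therefore at least some $\gamma(\kappa)>0$.

By (2) and (7), the rescaled empirical criterion is $\Delta_K+O(\delta)+o(1)$. So for small $\delta$, a regular tree that draws coordinate 1 at the root splits on it, with $\Delta_K\ge\gamma/2$. Both children are convex, with bounded diameter and volume bounded below, so they belong to some $\mathcal K(\kappa')$. Repeat the argument in the upper child.

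Let $[a,a']$ be the projection of $C_b$ on the first axis. With probability at least $S^{-2}$, a regular tree splits both the root and its upper child on $x_1$. The thresholds satisfy $t_1>a+c_1h$ and $t_2>t_1+c_1h$, for a constant $0<c_1\le\kappa$.

**(ii) The main effect.** Put $u(x)=x_1-\frac12$. We claim that
$$\langle\hat Y_b,u\rangle\ge ch\min(a',1-a). \tag{8}$$
By reflecting $x_1$ and negating the outcome, we may assume $a+a'\le1$. For $y\in[0,1]^{S-1}$, let $D(t,y)=\hat Y_b(1,y)-\hat Y_b(t,y)$. By (1),
$$\langle\hat Y_b,u\rangle=\int\!\!\int_0^{a'}\big(\tfrac12-t\big)D(t,y)\,dt\,dy .$$

In any tree, the leaves containing $(t,y)$ and $(1,y)$ either coincide or are separated by a split on $x_1$. So (7) gives $D\ge-C\delta h$ everywhere.

If $t\le a+c_1h$, then on the event in (i) these leaves lie below $t_1$ and above $t_2$ respectively. For small $\delta$, this gives $D\ge c_2h$. Since $a+c_1h\le\frac12$, this range of $t$ contributes at least $c_2h(a+c_1h)/4$.

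The remaining range has length at most $Ch$. There the integrand is at least $-C\delta h$ when $t\le\frac12$. When $t>\frac12$, it is at least $-Ch^2$, because $t-\frac12\le(a'-a)/2$. For small $\delta$ and large $n$, the total is at least $ch(a+c_1h)$. Since $a'\le a+h/\kappa$, this proves (8).

**(iii) The interaction.** Let $\varphi$ be smooth and compactly supported in $(\frac14,\frac34)\times(0,1)^{S-1}$, with $|\varphi|\le1$. Put $\psi=\partial_1\partial_2\varphi$.

If $[a,a']$ misses $[\frac14,\frac34]$, then $\hat Y_b$ does not depend on $x_1$ in that strip, and $\langle\hat Y_b,\psi\rangle=0$.

Otherwise, let $s_j$ be the minimum of $x_j$ on $C_b$, for $j=1,2$. Define $\tilde Y_b$ by evaluating $\hat Y_b$ with $x_j$ replaced by $\mathbf 1\{x_j>s_j\}$ in these two coordinates. By (1), $\tilde Y_b=\hat Y_b$ outside two slabs of width $Ch$. On these slabs they differ by at most $Ch$.

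For fixed $x_3,\dots,x_S$, the function $\tilde Y_b$ is additive in $(x_1,x_2)$, apart from an $O(h)$ multiple of $\mathbf 1\{x_1>s_1,\,x_2>s_2\}$. The additive terms integrate to zero against $\psi$. The indicator integrates to $\varphi(s_1,s_2,x_3,\dots,x_S)$. Thus
$$|\langle\hat Y_b,\psi\rangle|\le Ch+Ch^2\|\psi\|_\infty. \tag{9}$$

**(iv) Separation.** By (8) and (9), there is $\Lambda=\Lambda(S)$ such that $\langle\hat Y_b,\psi-\Lambda u\rangle\le0$ for all $b$, once $h\|\psi\|_\infty\le1$. Constants are orthogonal to $\psi$ and $u$. Hence
$$\langle G,\psi-\Lambda u\rangle\le0\quad\text{for all }G\in\mathcal G_n .$$
The hypothesis on $f$ lets us choose $\varphi$ with $\langle f,\psi\rangle=\int\varphi\,\partial_1\partial_2f>\Lambda$. Also $\langle f,u\rangle\le(1+\delta)/12\le1$. Therefore every $G\in\mathcal G_n$ satisfies
$$\|G-f\|\ge\frac{\langle f,\psi-\Lambda u\rangle}{\|\psi-\Lambda u\|}>0,$$
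and the right side does not depend on $n$. ∎

### A.6 Proof of Proposition 3.4

Suppose the claim fails. By Lemma A.3, there is a sequence of samples along which $\hat Y_b\to f\circ\Pi_b$ uniformly and some stacks converge to $f$. Each $f\circ\Pi_b$ has positive covariance with $x_1$, so the weights stay bounded, and hence so does the intercept. A subsequential limit gives
$$f=\mu+\sum_bw_b\,f\circ\Pi_b\quad\text{on the support of }P,\qquad w\ge0.$$

Relabel coordinates so that $\partial_1\partial_2f\not\equiv0$. Differentiate inside a cluster $C_a$ and extend by continuity. For $x\in C_a$,
$$\partial_1f(x)=\sum_{b:\,b_1=a_1}w_b\,\partial_1f(\Pi_bx),\qquad \partial_1\partial_2f(x)=\sum_{b:\,b_1=a_1,\ b_2=a_2}w_b\,\partial_1\partial_2f(\Pi_bx).$$

Fix $(a_1,a_2)$, and maximize $|\partial_1\partial_2f|/\partial_1f$ over the clusters with these first two indices. The maximum is positive by analyticity. At a maximizer $x$, the second identity gives
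$$\partial_1f(x)\le\sum_{b:\,b_1=a_1,\ b_2=a_2}w_b\,\partial_1f(\Pi_bx).$$
The first identity then forces $w_b=0$ whenever $b_1=a_1$ and $b_2\ne a_2$. Since $(a_1,a_2)$ was arbitrary and $m\ge2$, all weights vanish. This contradicts (M). ∎

**Remark A.4 (signed weights).** In the lattice design, let $f=\prod_j\chi_j(x_j)$ with positive $C^1$ factors. For one factor $\chi$, with $\pi_i$ the projection onto $I_i$,
$$\rho^{-1}\sum_i\chi(\pi_it)=\chi(t)+c_m+o(1)$$
uniformly as $m\to\infty$, where $c_m=O(m)$ is a constant.

Subtract $c_m\chi(\pi_mt)/\chi(\min I_m)$. This equals $c_m$ on the first $m-1$ intervals and $c_m+O(1)$ on $I_m$. The resulting signed combination tends to $\chi$ in $L^2$. Multiplying over the independent coordinates gives
$$\inf_{w\in\mathbb R^k}\Big\|\sum_bw_b\,f\circ\Pi_b-f\Big\|\to0 .$$
Under (M) and (L), Lemma A.3 gives the same conclusion for the fitted forests if we let $n\to\infty$ first and then $m\to\infty$.
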